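\documentclass[aps,prd,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Gaussian noise survives stable training:\\
alignment and spectral gaps in smooth neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dynamical Baik-Ben Arous-P\'ech\'e (BBP) picture of learning rests on a solvable model in which the trained weights are a signal plus independent Gaussian noise. In a nonlinear network the updates depend on the initial noise, and this decomposition appears to be lost. We prove that it survives. Consider a smooth network of width $N$ and fixed depth whose training is stable, meaning that the normalised forward and backward signals, the Jacobian of training and its inverse are at most $N^{o(1)}$. No distribution is assumed for the data. For every $\eta>0$, the trained weights are then close in total variation to a random signal plus independent Gaussian matrices of relative size $N^{-\eta}$. It follows that a singular vector can align with a teacher, with another seed, or with the network's own features only where the spectrum is sparse. In the maximal-update scaling we also prove the converse, in every wide layer, for a feature overlap $q^2$ and the gap $\Delta$ of the top singular value. Up to factors $N^{o(1)}$, the BBP relation $q^2\sim\Delta^{1/2}$ holds above the critical window and $\Delta^{1/2}$ grows at most linearly in time. Below the window the Tracy-Widom law holds. We verify stability, for small enough steps and limited training times, for single-layer models and, with bounded activations, for two-layer networks and for networks of any depth with clipped backpropagation.
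\end{abstract}

\maketitle

\section{Introduction}

The weight matrices of trained networks often show a random-looking bulk together with a few isolated singular values \cite{MM,TSR}. Park, Bocchi, D'Amico, Lucini and Aarts \cite{Park} proposed that these outliers appear through a phase transition in training time, and that this transition marks the onset of representation learning. Their solvable model is a linear student, for which gradient descent with step size $\epsilon$ gives
\begin{equation}\label{eq:linear}
W^{(t)}=(1-\epsilon)^t\,W^{(0)}+\big[1-(1-\epsilon)^t\big]W^* .
\end{equation}
This is a signal plus independent Gaussian noise, so the theory of the BBP transition applies \cite{BBP,BGN,BV}. Past a critical time $t_c$, the gap $\Delta$ above the bulk and the squared overlap $q^2$ with the signal behave as
\begin{equation}\label{eq:exponents}
\Delta\sim(t-t_c)^2,\qquad q^2\sim\Delta^{1/2},
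\end{equation}
down to a critical window in which $\Delta\sim N^{-2/3}$ and $q^2\sim N^{-1/3}$. Ref.~\cite{Park} leaves three questions open: how to treat nonlinear networks beyond the first update, which order parameter to use in hidden layers, and whether realistic networks share the critical behaviour of the solvable model.

The common obstacle is dependence. In a nonlinear network every update is a function of $W^{(0)}$, so nothing in the trained matrix is visibly independent of the rest. Earlier work deals with this in particular models. These include the first updates of two-layer networks on Gaussian data \cite{Ba,Wang}, linear gradient flow \cite{CFB}, and matrices with independent rows \cite{FMPW}. The closest work is that of Lauditi, Pehlevan and Bordelon \cite{LPB}, who use dynamical mean field theory to locate the outliers produced by finitely many rank-1 updates that depend on the initialisation. We are not aware of an earlier theorem that relates overlap to gap near the transition for nonlinear networks on general data.

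In this work we show that the independent noise is still present. If training is smooth and does not lose the initial condition too quickly, the trained weights have the law of a signal plus independent Gaussian noise, up to a negligible error in total variation (Theorem~\ref{thm:network}). The proof does not solve the dynamics, which is why the data can be arbitrary. From this decomposition we obtain an upper bound on overlaps in terms of the spectrum (Theorem~\ref{thm:overlap}). In the maximal-update scaling we obtain a matching lower bound. Up to factors $N^{o(1)}$, this proves the second relation in Eq.~\eqref{eq:exponents}, and the first as an upper bound (Theorem~\ref{thm:exponents}).

Our method is a reverse heat flow, an idea introduced for matrices with independent entries in Ref.~\cite{EPRSY}. There the flow is applied to one entry at a time. Here it acts on all weights at once and is written as a transport of the parameters, as in Ref.~\cite{KM}, using the integration by parts of Malliavin calculus \cite{Nualart}. The new step is to carry out this flow to every order in a class of maps that contains neural network training, at a cost that is only polynomial in the dimension.

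Sec.~\ref{sec:setting} defines stable training. Sec.~\ref{sec:reduction} states the reduction to the solvable model, and Sec.~\ref{sec:bbp} gives its consequences for the transition. All proofs are in the Appendices.

\section{Stable training of a nonlinear network}\label{sec:setting}

Throughout, $N\to\infty$, and $C,c>0$ denote constants independent of $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-K})$ for every $K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Bounds on a family of objects are understood to be uniform over the family.

\subsection{Network and optimiser}

Fix a depth $L$ and take widths $n_0,\dots,n_L\le CN$. The matrices $W_l\in\R^{n_l\times n_{l-1}}$ are initialised with independent centred Gaussian entries of variance $1/N$. Any other variance of this order only changes constants.

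The data are deterministic and are grouped into \emph{blocks}. A block $X$ is a matrix whose columns are at most $CN$ inputs. Its forward pass and loss are
\begin{equation}
z_0=X,\qquad h_l=W_lz_{l-1},\qquad z_l=\phi(h_l),\qquad
\mathcal L_X=\frac1N\sum_{a,\mu}\ell_{a\mu}\big((h_L)_{a\mu}\big),
\end{equation}
where the functions $\ell_{a\mu}$ contain the labels. The backward pass and the update are
\begin{gather}
b_L=\ell'(h_L),\qquad b_l=\phi'(h_l)\odot\cl\big(W_{l+1}^Tb_{l+1}\big),\\
W_l^{(t+1)}=W_l^{(t)}-\sum_X\frac{\epsilon_{t,X}}{N}\,b_l\,z_{l-1}^T .\label{eq:update}
\end{gather}
Scalar functions act entrywise. The choice $\cl(y)=y$ gives gradient descent, while $\cl(y)=r\tanh(y/r)$ clips the backpropagated errors at level $r\ge1$.

The coefficients $\epsilon_{t,X}\ge0$ are deterministic, and random data or minibatches are treated by conditioning on them. The step size is $\epsilon_t=\sum_X\epsilon_{t,X}$ and the training time is $\tau_t=\sum_{s<t}\epsilon_s$. The number of blocks and the number $T$ of steps are at most $N^C$. We assume that $\phi$, $\cl$ and $\ell'_{a\mu}$ are smooth, with $k$-th derivatives bounded by constants $C_k$ for all $k\ge1$. We also assume $|\cl(y)|\le|y|$, $|\phi(0)|\le C$ and $|\ell'_{a\mu}(0)|\le N^C$.

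Two cases are of particular interest.
\begin{itemize}
\item \emph{Proportional regime.} Take $L=1$, one block of $P\asymp N$ inputs, $\epsilon_{t,X}=\epsilon N/P$, and $\ell_{a\mu}(h)=\frac12(\tanh h-y_{a\mu})^2$ with bounded labels. This is the hyperbolic tangent model of Ref.~\cite{Park} with a finite data set. Training moves the whole bulk.
\item \emph{Sample-wise regime.} Take $L\ge2$ and let every block be a single input. A step may still average over any number of inputs. With $n_L=1$ and $\ell(h)=\frac12(h-\sqrt N y)^2$, this is minibatch or full batch gradient descent in the maximal-update scaling \cite{YH,LPB}.
\end{itemize}

\subsection{Stability}

Let $\theta_t=\sqrt N\,(W_1^{(t)},\dots,W_L^{(t)})\in\R^p$. Then $\xi=\theta_0$ is a standard Gaussian vector. Put $J_t=\partial\theta_t/\partial\xi$. We call training \emph{stable} if there is a deterministic $\Lambda=N^{o(1)}$, with $\Lambda\ge\max(1,\tau_T)$, such that w.o.p.\ the following hold for all $t\le T$ and all blocks.
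\begin{itemize}
\item[(S1)] $\|W_1\|\le N^C$, and $\|z_l\|\le\Lambda\sqrt N$ for $0\le l<L$. For $l\ge2$, $\|W_l\|\le\Lambda$, $\|b_l\|\le\Lambda\sqrt N$, and the entries of $\cl(W_l^Tb_l)$ are at most $\Lambda$ in absolute value.
\item[(S2)] $\|J_t\|\le\Lambda$ and $\|J_t^{-1}\|\le\Lambda$.
\end{itemize}
The first condition says that signals do not explode. The second says that training neither amplifies nor erases a change of the initialisation by a power of $N$.

\begin{proposition}\label{prop:stable}
Training is stable in each of the following cases.

(a) $L=1$, all blocks satisfy $\|X\|^2\le CN$, $\tau_T=o(\log N)$, and $\epsilon_t\sup|\ell''|\max_X\|X\|^2/N\le1-c$.

(b) The regime is sample-wise, $\phi$ is bounded, $\tau_T\le C$, and every input satisfies $|x|^2\le CN$ and $\sum_a\ell_a'(0)^2\le CN$. For some $1\le r=o(\log N)$, the entries of $\cl(W_l^Tb_l)$, $l\ge2$, stay in $[-r,r]$ w.o.p., and $\epsilon_t\le c/r$ for a small enough constant $c$.

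The condition on the entries in (b) holds at every depth if the errors are clipped at level $r$. Without clipping it holds for $L=2$ and $n_2=1$, with $r=(\log N)^{2/3}$.
\end{proposition}

For the linear model \eqref{eq:linear}, case (a) covers every fixed step size below the value $\epsilon_o=1$ that Ref.~\cite{Park} calls optimal.

\section{Reduction to the solvable model}\label{sec:reduction}

The reduction is a general property of smooth functions of Gaussian variables. To state it we need a suitable norm on higher derivatives. All tensor indices below take at most $N^C$ values.

Splitting the indices of a tensor $U$ into two nonempty groups turns it into a matrix, called a flattening. For $U$ of order at least two, let $\|U\|_\flat$ be the largest operator norm of its flattenings. Such norms are familiar from iterated Khintchine inequalities \cite{HP}. Write $Y\prec1$ if $\E|Y|^k\le N^{o(1)}$ for every fixed $k$. We use two definitions.
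\begin{itemize}
\item A smooth tensor field $U(\xi)$ of order at least two is \emph{flat} if $\|\nabla^kU\|_\flat\prec1$ for every $k\ge0$.
\item A smooth vector field $\Phi(\xi)$ is \emph{tame} if $\nabla\Phi$ is flat and $N^{-C}|\Phi|\prec1$ for some $C$.
\end{itemize}

\begin{theorem}\label{thm:general}
Let $\Phi:\R^p\to\R^n$ be tame, with Jacobian $J$. Suppose that for every $\eta>0$ one has $JJ^T\ge N^{-\eta}I$ w.o.p. Then for all $\eta,K>0$ there is a tame $\Psi$ such that, for large $N$,
\begin{equation}
d_{\rm TV}\big(\Phi(\xi),\ \Psi(\xi)+N^{-\eta}\xi'\big)\le N^{-K},
\end{equation}
where $\xi'$ is a standard Gaussian vector in $\R^n$ independent of $\xi$.
\end{theorem}

Appendix~\ref{app:network} shows that stable training coincides w.o.p.\ with a tame map. This gives our first main result.

\begin{theorem}\label{thm:network}
Suppose that training is stable, and let $t\le T$. For all $\eta,K>0$ there are random matrices $A_1,\dots,A_L$ such that, for large $N$,
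\begin{equation}\label{eq:reduction}
d_{\rm TV}\Big(\big(W_l^{(t)}\big)_{l\le L},\ \big(A_l+N^{-\eta}\,\Xi_l\big)_{l\le L}\Big)\le N^{-K},
\end{equation}
where $(\Xi_l)_{l\le L}$ is a fresh Gaussian initialisation, independent of $(A_l)_{l\le L}$.
\end{theorem}

Each trained layer thus has the form \eqref{eq:linear}, with a random effective teacher that may have full rank. Since the error is in total variation, the statement covers every observable, including single singular values and vectors. Any property of $A+N^{-\eta}\Xi$ that holds with high probability for every deterministic $A$ is inherited by the trained network.

Some stability is necessary. In the model \eqref{eq:linear}, the step $\epsilon=\epsilon_o$ gives $W^{(1)}=W^*$, which has no noise at all. After a time $c\log N$ the noise is polynomially small, and Eq.~\eqref{eq:reduction} fails for small $\eta$. The time range in Proposition~\ref{prop:stable}(a) is therefore optimal.

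The factor $N^{-\eta}$ in Theorem~\ref{thm:general} cannot be replaced by a constant either. A total variation limit of convolutions with a fixed Gaussian has an analytic density, whereas a smooth entrywise map can produce a non-analytic marginal.

\section{Order parameters and the dynamical BBP transition}\label{sec:bbp}

\subsection{Alignment requires a gap}

Overlaps in a hidden layer have to be taken with vectors that depend on the initialisation. We call a random vector $e(\xi)$ of dimension at most $CN$ a \emph{smooth direction} if $\sqrt N e$ is tame and $|e|\prec1$. Every deterministic unit vector is one. This covers a teacher direction and, by conditioning, a singular vector from an independent seed. In the sample-wise regime, the features $z_{l-1}/\sqrt N$ and errors $b_l/\sqrt N$ at any time of a stable run coincide w.o.p.\ with smooth directions (Lemma~\ref{lem:tame}).

\begin{theorem}\label{thm:overlap}
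Suppose that training is stable. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $W_l^{(t)}$, with right singular vectors $v_i$. Let $e\in\R^{n_{l-1}}$ be a smooth direction and let $\eta>0$. Then w.o.p., for all $i$ and all $m\ge\log N$ with $i+m\le\min(n_l,n_{l-1})$,
\begin{equation}\label{eq:overlap}
(e\cdot v_i)^2\le N^{\eta}\Big[\frac Nm(\sigma_i-\sigma_{i+m})^2+\frac1N\Big].
\end{equation}
The same bound holds for left singular vectors.
\end{theorem}

This inequality assumes nothing about the shape of the spectrum, and it applies in the proportional regime. Up to the factor $N^\eta$, it returns the order of magnitude of the solvable model in each part of the spectrum.
\begin{itemize}
\item Where the level spacing is $N^{-1}$, the bound is $N^{-1}$.
\item Where the level spacing is $N^{-2/3}$, the bound is $N^{-1/3}$.
\item At distance $\Delta$ above a square-root edge, the choice $m\sim N\Delta^{3/2}$ gives $\Delta^{1/2}$.
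\end{itemize}

\subsection{Critical exponents}

We now specialise to the sample-wise regime and fix a layer with $n_l,n_{l-1}\ge cN$. Let $u^{(t)},v^{(t)}$ be its top left and right singular vectors at step $t$. Define the gap and the order parameter by
\begin{align}
\Delta_t&=\sigma_1\big(W_l^{(t)}\big)-\sigma_1\big(W_l^{(0)}\big),\\
q_t^2&=\frac1N\sum_{s<t}\sum_x\epsilon_{s,x}
\Big[\big(u^{(t)}\cdot b_l^{(s)}(x)\big)^2+\big(v^{(t)}\cdot z_{l-1}^{(s)}(x)\big)^2\Big].
\end{align}
Thus $q_t^2$ measures the alignment of the top mode with the errors and features that the layer has met during training. It needs one run and no teacher. It is unchanged when neurons are relabelled, so it is meaningful in hidden layers. We write $\Delta_t^+=\max(\Delta_t,0)$ and
\begin{equation}
y_t=\big(\Delta_t^++N^{-2/3}\big)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:exponents}
Suppose that training is stable and sample-wise, and that $n_l,n_{l-1}\ge cN$. For every $\eta>0$ there is $c_\eta>0$ such that, for large $N$, with probability at least $1-N^{-c_\eta}$ the following hold for all $t,t'\le T$:
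\begin{gather}
\Delta_t\ge-N^{-1+\eta},\label{eq:stick}\\
N^{-\eta}\min\big\{(\Delta_t^+)^{1/2},\,N(\Delta_t^+)^2\big\}\ \le\ q_t^2\ \le\ N^{\eta}\,y_t,\label{eq:twosided}\\
|y_t-y_{t'}|\le N^\eta\,|\tau_t-\tau_{t'}|.\label{eq:time}
\end{gather}
For any given smooth direction $e$, the upper bound in Eq.~\eqref{eq:twosided} also holds with this probability for the squared overlap of $e$ with $u^{(t)}$ or $v^{(t)}$.
\end{theorem}

No finite-rank assumption is made, and the accumulated update may have full rank. The theorem separates two phases at the scale $q^2\sim N^{-1/3}$.

\begin{corollary}\label{cor:phases}
Under the assumptions of Theorem~\ref{thm:exponents}, fix $c,\eta>0$.

(a) \emph{Disordered phase.} Suppose that $q_t^2\le N^{-1/3-c}$ with probability tending to one, at a step $t=t(N)$. Then $N^{2/3}\Delta_t\to0$ in probability. The top singular value therefore has the same Tracy-Widom limit as at initialisation \cite{Johnstone}.

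(b) \emph{Ordered phase.} With probability tending to one, at every step at which $q_t^2\ge N^{-1/3+c}$ or $\Delta_t\ge N^{-2/3+c}$,
\begin{equation}
N^{-\eta}\Delta_t^{1/2}\le q_t^2\le N^{\eta}\Delta_t^{1/2}.
\end{equation}
\end{corollary}

Eq.~\eqref{eq:time} controls the passage between the phases. If $\Delta_{t_c}\le N^{-2/3}$ at some step $t_c$, then up to factors $N^{o(1)}$,
\begin{equation}
q_t^2\lesssim|\tau_t-\tau_{t_c}|+N^{-1/3},\qquad
\Delta_t\lesssim|\tau_t-\tau_{t_c}|^2+N^{-2/3}.
\end{equation}
Within this class, no choice of data makes the transition sharper by a power of $N$ than in the linear model.

\subsection{Self-overlap}

Ref.~\cite{Park} uses the overlap between independent seeds to detect the transition. For the first layer, let $q_{\rm self}^2=\E(v\cdot v')^2$. Here $v$ and $v'$ are the top right singular vectors at step $t$ of two independently initialised runs with the same data and schedule.

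\begin{corollary}\label{cor:self}
Under the assumptions of Theorem~\ref{thm:exponents} with $l=1$, the self-overlap $q_{\rm self}$ is bounded by a negative power of $N$ if and only if $\E\min(\Delta_t^+,1)$ is.
\end{corollary}

\section{Summary and outlook}

We have shown that stable training of a smooth network leaves an independent Gaussian component in every layer. This places trained networks in the signal-plus-noise family on which the dynamical BBP picture is built. In the sample-wise regime, outliers and alignment occur together, and they are related by the exponent of the linear model.

The results have several limitations. First, stability remains a hypothesis for unclipped networks with more than two layers. Proposition~\ref{prop:stable}(b) reduces it, in the setting described there, to an $o(\log N)$ bound on the backpropagated errors. ReLU activations and steps that make the Jacobian singular are not covered. Second, because of the factors $N^{o(1)}$, the exponents are statements of finite-size scaling, sharp when the gap is a negative power of $N$. We do not identify the limit law inside the critical window, which we expect to be that of Ref.~\cite{BV} at a generic transition. Third, when the bulk moves we prove only that alignment requires a gap, and not the converse.

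The last two questions call for a closer study of the effective signal $A_l$ in Eq.~\eqref{eq:reduction}, which Appendix~\ref{app:flow} constructs explicitly.

\appendix

\section{Calculus of flat tensors}\label{app:calculus}

For a tensor field $U$ with an index $j\in\{1,\dots,p\}$, let $\delta U=\sum_j(\xi_j-\partial_j)U_{j\cdots}$. This is the adjoint of $\nabla$ for the Gaussian measure.

\begin{lemma}\label{lem:calculus}
(a) Let $U,V$ have order at least two, and let $U*V$ be their contraction along one index. Then $\|U*V\|_\flat\le\|U\|_\flat\|V\|_\flat$. In particular $U*V$ is flat if $U$ and $V$ are.

(b) Let $U$ be flat. Then $\delta U$ is flat if $U$ has order at least three, and tame if $U$ has order two.
\end{lemma}

\begin{proof}
(a) Split the free indices into inputs and outputs, with both groups nonempty. Each factor has a free index. Hence one factor, say $U$, has an input while the other has an output. Regard the contracted index as an output of $U$ and an input of $V$. The flattening of $U*V$ is then a composition $(V\otimes I)(U\otimes I)$ of flattenings, which gives the bound. The last claim follows from the Leibniz rule and H\"older's inequality.

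(b) Let $U$ have order at least three, and let $M$ be a flattening of $\delta U$. We expand $\E\Tr(MM^T)^k$. It contains $2k$ copies of $U$, joined in a cycle by their row and column indices. The $i$-th copy carries the operator $\xi_{j_i}-\partial^{(i)}_{j_i}$, where $\partial^{(i)}$ acts on that copy only.

Integrate all the explicit factors $\xi_{j_i}$ by parts. Each of them is either paired with another one, which identifies their indices, or is replaced by the total derivative $\sum_{i'}\partial^{(i')}_{j_i}$. In the second case the term $i'=i$ cancels against $-\partial^{(i)}_{j_i}$. We obtain at most $C_k$ terms. Each is the expectation of a full contraction of $2k$ derivatives of $U$, along the cycle and along chords that join \emph{distinct} copies.

We bound such a contraction as in Ref.~\cite{MS}. Cut the cycle between copies $2k$ and $1$, and orient every other edge from the lower to the higher label. Every copy then has an incoming and an outgoing index, supplied by the cycle. The contraction is thus the trace of a composition of flattenings, each tensored with an identity. It is at most the number of rows of $M$ times the product of the $2k$ flat norms. Therefore
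\begin{equation}
\E\|M\|^{2k}\le N^{C+o(1)},
\end{equation}
with $C$ independent of $k$. Since $k$ is arbitrary, Jensen's inequality gives $\|\delta U\|_\flat\prec1$.

Now let $U$ have order at least two. For $k\ge1$, the tensor $\nabla^k\delta U$ equals $\delta\nabla^kU$ plus $k$ copies of $\nabla^{k-1}U$ with permuted indices. The bound just proved applies to $\nabla^kU$, so $\|\nabla^k\delta U\|_\flat\prec1$. For order two, the polynomial bound on $|\delta U|$ is immediate from the definition.
\end{proof}

\section{Derivation of the Gaussian component}\label{app:flow}

Here we prove Theorem~\ref{thm:general}.

\emph{A right inverse.} Let $\omega=\Tr(JJ^T)^{-1}/(nN)$, with $\omega=\infty$ if $JJ^T$ is singular. Then $\omega<1$ w.o.p. Fix a smooth function $\rho$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty]$. Put
\begin{equation}
\chi=\rho(\omega),\qquad M_0=\rho(\omega/2)\,J^T(JJ^T)^{-1}.
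\end{equation}
Then $JM_0=I$ wherever $\chi\ne0$. Moreover $\chi=1$ and $\nabla\chi=0$ w.o.p.

The field $M_0$ is flat. Indeed, on the event $JJ^T\ge N^{-\eta}I$ with small $\eta$, its derivatives are sums of iterated single-index contractions of $(JJ^T)^{-1}$ and derivatives of $J$, so Lemma~\ref{lem:calculus}(a) applies. Off this event, each derivative of $M_0$ or $\chi$ is bounded by a polynomial in $N$ and in the flat norms of derivatives of $J$. That part contributes a negligible amount to every moment.

\emph{The reverse flow.} Let $\Psi_0=\Phi$. For $k\ge1$ define recursively
\begin{equation}\label{eq:recursion}
\Psi_k=-\frac1{2k}\,\delta M_{k-1},\qquad
M_k=-M_0\sum_{j=1}^k(\nabla\Psi_j)\,M_{k-j},
\end{equation}
where $\delta$ acts on the row index of the $p\times n$ matrix $M_{k-1}$. By Lemma~\ref{lem:calculus} and induction, every $\Psi_k$ is tame and every $M_k$ is flat. Fix an integer $m\ge1$. For $0\le u\le1$ put
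\begin{equation}
\Psi(u)=\sum_{k\le m}u^k\Psi_k,\qquad M(u)=\sum_{k<m}u^kM_k .
\end{equation}
Then $\partial_u\Psi(u)=-\frac12\delta M(u)$ exactly. Where $\chi\neq0$, Eq.~\eqref{eq:recursion} makes the coefficients of $u^0,\dots,u^{m-1}$ in $I-\nabla\Psi(u)M(u)$ vanish. The remaining coefficients are flat, so
\begin{equation}\label{eq:residual}
\E\big[\chi\,\|I-\nabla\Psi(u)M(u)\|\big]\le N^{o(1)}u^m .
\end{equation}

\emph{Comparison of the laws.} Let $f$ be smooth and compactly supported, with $|f|\le1$, and let $f_u(x)=\E f(x+\sqrt u\,\xi')$. Then
\begin{equation}
\partial_uf_u=\tfrac12\Tr\nabla^2f_u,\qquad|\nabla f_u|\le u^{-1/2},\qquad\|\nabla^2f_u\|\le2/u .
\end{equation}
Using that $\delta$ is the adjoint of $\nabla$, we find
\begin{align}
\frac{d}{du}\E\big[\chi f_u(\Psi(u))\big]
&=\frac12\E\big[\chi\big(\Tr\nabla^2f_u-\nabla f_u\cdot\delta M(u)\big)\big]\nonumber\\
&=\frac12\E\Big[\chi\Tr\big[(I-\nabla\Psi(u)M(u))\nabla^2f_u\big]-(\nabla\chi)^TM(u)\nabla f_u\Big],
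\end{align}
with the derivatives of $f_u$ evaluated at $\Psi(u)$. By Eq.~\eqref{eq:residual}, the first term is at most $nN^{o(1)}u^{m-1}$ in absolute value. The second is $O(N^{-K-1}u^{-1/2})$, because $\nabla\chi=0$ w.o.p. Integrate from $0$ to $s=N^{-2\eta}$ and remove $\chi$. This gives
\begin{equation}
\big|\E f(\Phi)-\E f\big(\Psi(s)+\sqrt s\,\xi'\big)\big|\le nN^{o(1)}N^{-2\eta m}+O(N^{-K-1}),
\end{equation}
uniformly in $f$. Since $n\le N^C$, the theorem follows by taking $m$ large and $\Psi=\Psi(s)$.\qed

\section{Regularity of the training map}\label{app:network}

\begin{lemma}\label{lem:tame}
Suppose that training is stable. On an open set of overwhelming probability, the functions $\theta_t$, $z_{l-1}^{(t)}$ and $b_l^{(t)}$ of $\xi$ coincide with tame fields, uniformly in $t$ and in the block. In the sample-wise regime, the fields so obtained for $z_{l-1}^{(t)}/\sqrt N$ and $b_l^{(t)}/\sqrt N$ are smooth directions.
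\end{lemma}

\begin{proof}
We first work at a point $\xi$ where (S1) and (S2) hold with all bounds doubled. In the variables $\theta$, the forward pass, the backward pass and the update of one block are built from a bounded number of operations of two kinds.

The first kind is the normalised product $(P,Q)\mapsto N^{-1/2}PQ$, possibly with transposes. Its first derivative has norm at most $N^{-1/2}(\|P\|+\|Q\|)$. When one factor is the constant $X$, only $\|X\|$ enters. By (S1), this norm is $O(\Lambda)$ in every case. The second derivative is $N^{-1/2}$ times a sum of two copies of the matrix multiplication tensor. Each flattening of that tensor is, up to transposition, an isometry multiplied by the square root of one of the three matrix dimensions. The second derivative therefore has flat norm at most $C$. Higher derivatives vanish.

The second kind is an entrywise map, namely $\phi$, $\ell'$ or $(h,y)\mapsto\phi'(h)\cl(y)$. Its derivatives of order $k\ge1$ are sums of at most $2^k$ diagonal tensors. Their entries are at most $C_k\Lambda$, and hence so are their flat norms.

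Each term of the higher-order chain rule is an iterated single-index contraction. By Lemma~\ref{lem:calculus}(a), all derivatives of $z_{l-1}$, $b_l$ and $\cl(W_l^Tb_l)$ with respect to the current parameters have flat norm $N^{o(1)}$. Likewise, if we write Eq.~\eqref{eq:update} as $\theta_{t+1}=\theta_t-F_t(\theta_t)$, then $\|\nabla^kF_t\|_\flat\le\epsilon_tN^{o(1)}$ for $k\ge1$.

For $k\ge2$ the chain rule gives $\nabla^k\theta_{t+1}=(I-\nabla F_t)\nabla^k\theta_t-E_{t,k}$. Each of the at most $C_k$ terms in $E_{t,k}$ contracts one derivative of $F_t$ with derivatives of $\theta_t$ of order below $k$. Thus
\begin{equation}
\nabla^k\theta_t=-\sum_{s<t}J_tJ_{s+1}^{-1}E_{s,k}.
\end{equation}
By (S2), the bound $\tau_T\le\Lambda$ and induction on $k$, we get $\|\nabla^k\theta_t\|_\flat\le N^{o(1)}$ for all $k\ge1$. By composition, the same holds for the signals as functions of $\xi$. The functions themselves are at most $N^C$.

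It remains to localise. Let $\Omega$ be the set where (S1) and (S2) hold. Move along a segment of length at most $1/N$ that starts in $\Omega$. As long as the doubled bounds hold, every quantity in (S1) and (S2) changes at rate $N^{o(1)}$. By continuity, the doubled bounds hold on the whole $1/N$-neighbourhood of $\Omega$. Mollifying an indicator function gives a smooth cutoff that is supported in this neighbourhood, equals one near $\Omega$, and has $k$-th derivatives at most $N^{C_k}$. Multiply each function by this cutoff. Terms in which the cutoff is differentiated are polynomially bounded and vanish on $\Omega$, so the products are tame.

In the sample-wise regime $L\ge2$, and (S1) gives $|z_{l-1}|,|b_l|\le C\Lambda\sqrt N$ for all $1\le l\le L$. This proves the last claim.
\end{proof}

Theorem~\ref{thm:network} follows by applying Theorem~\ref{thm:general} to the tame version of $\theta_t$ and dividing by $\sqrt N$. The condition on the Jacobian is supplied by (S2).

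\begin{proof}[Proof of Proposition~\ref{prop:stable}]
(a) The map $W\mapsto N^{-1}\ell'(WX)X^T$ has Lipschitz constant at most $\sup|\ell''|\,\|X\|^2/N\le C$ in the Frobenius norm. By the condition on $\epsilon_t$, the Jacobian of step $t$ and its inverse have norm at most $e^{C\epsilon_t}$. Hence $\|J_t^{\pm1}\|\le e^{C\tau_T}=N^{o(1)}$. The same Lipschitz bound gives $\|W^{(t)}\|_F\le e^{C\tau_T}N^C$ w.o.p.

(b) W.o.p.\ all initial matrices have norm at most $C$. Since $\phi$ is bounded, $|z_l|\le C\sqrt N$ at all times. Then $|b_L|\le C\sqrt N(1+\|W_L\|)$, and Gr\"onwall's inequality applied to Eq.~\eqref{eq:update} gives $\|W_L\|\le C$ throughout training. We now descend through the layers. The bound $|b_l|\le C\|W_{l+1}\||b_{l+1}|$ and Eq.~\eqref{eq:update} give in turn $|b_l|\le C\sqrt N$ and $\|W_l\|\le C$. This proves (S1).

The first derivatives of $h_l$ and $z_l$ with respect to the current parameters are bounded by $C$. Also $\|\nabla b_L\|\le C$ and $\|\nabla b_l\|\le Cr+C\|\nabla b_{l+1}\|$. Thus $\|\nabla F_t\|\le Cr\epsilon_t\le\frac12$, and $\|J_t^{\pm1}\|\le e^{Cr}=N^{o(1)}$.

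Clipping enforces the condition on the entries directly. For $L=2$ and $n_2=1$, the entries of $\sqrt NW_2$ are initially at most $(\log N)^{3/5}$ in absolute value w.o.p., and they change by at most $C\epsilon_t$ in step $t$. Since $|b_2|\le C\sqrt N$, the entries of $W_2^Tb_2$ stay below $(\log N)^{2/3}$ for large $N$.
\end{proof}

\section{Derivation of the overlap bound}\label{app:overlap}

Here we prove Theorem~\ref{thm:overlap}. Write $W=W_l^{(t)}$.

\emph{The Gaussian model.} Suppose first that $W=A+N^{-\eta}\Xi$, and that $A$ and the unit vector $e$ are deterministic. We use a minor argument of the kind found in Ref.~\cite{ESY}. The vector $w=We$ is Gaussian with covariance $N^{-1-2\eta}I$, and it is independent of $W'=W-we^T$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $W'$, with orthonormal left singular vectors $g_j$.

Since $WW^T=W'W'^T+ww^T$, we have $\sigma_{j+1}\le\lambda_j\le\sigma_j$. Evaluating this identity between $g_j$ and the left singular vector $u_i$ of $W$ gives
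\begin{equation}
(\sigma_i^2-\lambda_j^2)(g_j\cdot u_i)=\sigma_i\,(g_j\cdot w)(e\cdot v_i).
\end{equation}
For $i\le j<i+m$ we have $0\le\sigma_i^2-\lambda_j^2\le2\sigma_i(\sigma_i-\sigma_{i+m})$, and $\sigma_i>0$ almost surely. Squaring and summing yields
\begin{equation}
(e\cdot v_i)^2\sum_{j=i}^{i+m-1}(g_j\cdot w)^2\le4(\sigma_i-\sigma_{i+m})^2 .
\end{equation}
Given $W'$, the sum is $N^{-1-2\eta}$ times a noncentral chi-square variable with $m$ degrees of freedom. Such a variable lies below $mN^{-\eta}$ with probability at most $(3N^{-\eta})^{m/2}$. A union bound shows that w.o.p., for all $i$ and all $m\ge\log N$,
\begin{equation}\label{eq:gaussoverlap}
(e\cdot v_i)^2\le4N^{3\eta}\,|e|^2\,\frac Nm(\sigma_i-\sigma_{i+m})^2 .
\end{equation}
By homogeneity this holds for every deterministic $e$, uniformly in $A$ and $e$.

\emph{The trained network.} A smooth direction depends on $W$, so we first add noise to it. Let $\zeta$ be an independent standard Gaussian vector and put $\tilde e=e+\zeta/\sqrt N$. Using the tame version of $\theta_t$, the map
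\begin{equation}
(\xi,\zeta)\mapsto\big(\theta_t(\xi),\ \zeta+\sqrt Ne(\xi)\big)
\end{equation}
is tame. Its Jacobian is block triangular with diagonal blocks $J_t$ and $I$, so Theorem~\ref{thm:general} applies. Up to $N^{-K}$ in total variation, $(W,\tilde e)$ therefore has the law of a pair $(A+N^{-\eta}\Xi,\,e')$ with $\Xi$ independent of $(A,e')$.

Condition on $(A,e')$ and recall that $K$ is arbitrary. We conclude that Eq.~\eqref{eq:gaussoverlap} holds w.o.p.\ for $(W,\tilde e)$. Finally, $\zeta$ is independent of $W$, so w.o.p.\ $\max_i(\zeta\cdot v_i)^2\le N^\eta$ and $|\tilde e|^2\le N^\eta$. This proves Eq.~\eqref{eq:overlap} after renaming $\eta$. For left singular vectors, transpose $W$.\qed

\section{Smooth directions and the initial spectrum}\label{app:initial}

Let $G=W_l^{(0)}\in\R^{n\times d}$, with $n,d\asymp N$. Put $\alpha=\sqrt{n/N}$, $\beta=\sqrt{d/N}$ and $\sigma_+=\alpha+\beta$. Fix a small $\eta>0$ and let $\kappa_0=N^{-2/3+\eta}$. For $\kappa\in[\kappa_0,1]$ define
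\begin{equation}
H=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad
R_\kappa=(\sigma_++\kappa-H)^{-1},\qquad
F_\kappa=R_\kappa^2\,\mathbf 1\{\|G\|\le\sigma_++\kappa_0/2\}.
\end{equation}
Note that $0\le F_\kappa\le N^2I$. We use the following standard consequences of eigenvalue rigidity and of the local Marchenko-Pastur law outside the spectrum \cite{BEKYY}. W.o.p.,
\begin{gather}
|\sigma_m(G)-\sigma_+|\le\tfrac12N^\eta(m/N)^{2/3}\quad\text{for all }m\le\tfrac12\min(n,d),\label{eq:rigid}\\
\tfrac1N\Tr R_\kappa^2\le C\kappa^{-1/2},\qquad
\tfrac1N\Tr_1R_\kappa\le\alpha+N^{-1/4},\qquad
\tfrac1N\Tr_2R_\kappa\le\beta+N^{-1/4}.\label{eq:local}
\end{gather}
Here $\Tr_1$ and $\Tr_2$ are the traces over the first $n$ and the last $d$ coordinates. The constants $\alpha$ and $\beta$ are the Marchenko-Pastur values of these two normalised traces at the edge $\kappa=0$.

The next lemma says that a smooth direction, although it depends on $G$, has hardly more weight near the edge than a fixed vector has.

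\begin{lemma}\label{lem:deloc}
For every smooth direction $e\in\R^{n+d}$ and every $\kappa\in[\kappa_0,1]$, one has $\E[e^TF_\kappa e]\le N^{o(1)}\kappa^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\cN=\delta\nabla$ be the number operator and $P_u=\exp(-u\cN)$ the Ornstein-Uhlenbeck semigroup. Take $u=N^{-\gamma}$ with $0<\gamma<1/20$. The plan is to undo $P_u$ on the smooth matrix $Q=ee^T$ and let it act on $F_\kappa$ instead.

\emph{Step 1: $\E\|\cN^kQ\|_1\le N^{o(1)}$ for every $k$.} We use the rules $\cN(fg)=(\cN f)g+f\cN g-2\nabla f\cdot\nabla g$ and $\cN\nabla=\nabla(\cN-1)$. They express $\cN^kQ$ as a fixed linear combination of products $UV^T$, where $U$ and $V$ have the form $\nabla^i\cN^je$ with all derivative indices as columns. We have $\|UV^T\|_1\le\|U\|_F\|V\|_F$. The Hermite expansion gives
\begin{equation}
\E\|\nabla^i\cN^je\|_F^2\le C_{i,j}\sum_{r\le i+2j}\E\|\nabla^re\|_F^2 .
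\end{equation}
The right side is $N^{o(1)}$, because $|e|\prec1$ and $\|\nabla^re\|_F\le\sqrt{n+d}\,\|\nabla^re\|_\flat\prec1$ for $r\ge1$.

\emph{Step 2: $\|P_uF_\kappa\|\le N^{6\gamma}\kappa^{-1/2}$ w.o.p.} This is a finite-size counterpart of the ultracontractivity of the free Ornstein-Uhlenbeck semigroup \cite{Bozejko}. Put $r=\exp(-2u)$ and $s=1-r\asymp u$. By Mehler's formula, $P_uF_\kappa(G_0)$ is the average over $\Xi$ of $F_\kappa(G)$, where $G=\sqrt r\,G_0+\sqrt s\,\Xi$. When $G_0$ is Gaussian so is $G$, and Eqs.~\eqref{eq:rigid} and \eqref{eq:local} hold w.o.p.\ for both matrices.

Work in the singular bases of $G_0$. Changing the signs of row $j$ and column $j$ together preserves $G_0$ and the law of $\Xi$. So does changing the sign of a row or column whose index exceeds $\min(n,d)$. Hence $P_uF_\kappa$ is block diagonal, with blocks of size at most two. It is positive semidefinite, so it suffices to bound its diagonal entries.

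Consider the block of row $j$ and column $j$. Let $H'$ be $H$ with these two coordinates removed, and put $R'=(\sigma_++\kappa-H')^{-1}$. Let $Y$ consist of the two columns that join the block to the other coordinates. The nonzero entries of $Y$ are independent centred Gaussians of variance $s/N$, independent of $H'$. For a unit vector $a$ in the block, the Schur complement formula gives
\begin{equation}\label{eq:schur}
|R_\kappa a|^2\le\|S^{-1}\|^2\big(1+\|R'Y\|_F^2\big),\qquad
S=\begin{pmatrix}\sigma_++\kappa&-G_{jj}\\-G_{jj}&\sigma_++\kappa\end{pmatrix}-Y^TR'Y .
\end{equation}
Since $\sigma_++\kappa-H$ is positive definite, $R'$ is positive and at most the corresponding principal submatrix of $R_\kappa$. It therefore also satisfies Eq.~\eqref{eq:local}. By concentration of Gaussian quadratic forms, w.o.p.
\begin{equation}
\|R'Y\|_F^2\le N^\gamma\kappa^{-1/2},\qquad
Y^TR'Y\le s\operatorname{diag}(\beta,\alpha)+CN^{-1/4}I .
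\end{equation}
Moreover $|G_{jj}|\le\sqrt r\,\sigma_++N^{-1/4}$ w.o.p. Up to an error $CN^{-1/4}$, the smallest eigenvalue of $S$ is thus at least that of
\begin{equation}
S_0=\begin{pmatrix}\alpha+r\beta&-\sqrt r\,(\alpha+\beta)\\-\sqrt r\,(\alpha+\beta)&\beta+r\alpha\end{pmatrix},
\qquad\det S_0=\alpha\beta s^2 .
\end{equation}
As $s^2\gg N^{-1/4}$, we get $\|S^{-1}\|\le Cs^{-2}$. For a block of size one, the same argument gives a scalar $S\ge c$. By Eq.~\eqref{eq:schur}, all diagonal entries of $F_\kappa(G)$ are at most $CN^{5\gamma}\kappa^{-1/2}$, w.o.p.\ in $(G_0,\Xi)$. Since $F_\kappa\le N^2I$, averaging over $\Xi$ proves the claim.

\emph{Step 3.} Put $Q_u=\sum_{k<m}u^k\cN^kQ/k!$. Then $\partial_u(P_uQ_u)=-u^{m-1}P_u\cN^mQ/(m-1)!$. By Step~1, $\E\|Q-P_uQ_u\|_1\le N^{o(1)}u^m\le N^{-2}$ for a large fixed $m$. Since $P_u$ is self-adjoint,
\begin{equation}
\E\Tr(F_\kappa Q)\le\E\big[\|P_uF_\kappa\|\,\|Q_u\|_1\big]+1\le N^{6\gamma+o(1)}\kappa^{-1/2}.
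\end{equation}
The exceptional event of Step~2 is negligible here, because $\|Q_u\|_1$ has a polynomially bounded second moment. Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\section{Derivation of the critical exponents}\label{app:exponents}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
We prove the bounds with $\eta$ replaced by a fixed multiple of $\eta$, which suffices. Index the pairs $(s,x)$ by $k$, and write $k<t$ when $s<t$. Put $c_k=\epsilon_{s,x}$, $a_k=b_l^{(s)}(x)/\sqrt N$ and $f_k=z_{l-1}^{(s)}(x)/\sqrt N$. Then
\begin{equation}
W_t:=W_l^{(t)}=G-\sum_{k<t}c_ka_kf_k^T .
\end{equation}
Let $H+V_t$ be the symmetric matrix built from $W_t$ as $H$ is built from $G$. Its top eigenvector is $\psi=(u^{(t)},v^{(t)})/\sqrt2$. Define
\begin{equation}
\cC_t=\sum_{k<t}c_k\begin{pmatrix}a_ka_k^T&0\\0&f_kf_k^T\end{pmatrix}\le\cC_T .
\end{equation}
Then $q_t^2=2\psi^T\cC_t\psi$. By the Cauchy-Schwarz inequality, for all vectors $w,w'$,
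\begin{equation}\label{eq:cs}
(w^TV_tw')^2\le(w^T\cC_tw)(w'^T\cC_tw').
\end{equation}
Stability gives $\|V_t\|\le N^{o(1)}$ w.o.p., so we may assume $y_t^2\le N^\eta$.

By Lemma~\ref{lem:tame}, the vectors $(a_k,0)$ and $(0,f_k)$ coincide w.o.p.\ with smooth directions. Apply Lemma~\ref{lem:deloc} to each of them and sum with the weights $c_k$. Then use Markov's inequality at the $O(\log N)$ values $\kappa=2^j\kappa_0\le1$, together with monotonicity in $\kappa$. With probability at least $1-N^{-\eta/2}$, Eq.~\eqref{eq:rigid} holds and
\begin{equation}\label{eq:trace}
\Tr(\cC_TR_\kappa^2)\le N^\eta\kappa^{-1/2}\qquad\text{for all }\kappa\in[\kappa_0,1].
\end{equation}
We work on this event, and we also assume that Eq.~\eqref{eq:overlap} holds for all times and all $a_k$ and $f_k$. The latter holds w.o.p., since there are polynomially many of them.

\emph{Lower bound on $q_t^2$.} Suppose that $\Delta=\Delta_t>0$, and put $\sigma=\sigma_1(W_t)$. Then $\psi=(\sigma-H)^{-1}V_t\psi$. Taking the scalar product with $\psi$ and using Eq.~\eqref{eq:cs} gives
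\begin{equation}
1\le q_t^2\,\Tr\big[\cC_T(\sigma-H)^{-2}\big].
\end{equation}
If $\Delta\ge2\kappa_0$, then $\sigma\ge\sigma_++\kappa$ with $\kappa=\min(\Delta/2,1)$. Eq.~\eqref{eq:trace} yields $q_t^2\ge N^{-\eta}\kappa^{1/2}\ge N^{-2\eta}\Delta^{1/2}$.

If $\Delta<2\kappa_0$, then every eigenvalue $\lambda$ of $H$ satisfies
\begin{equation}
\sigma_++\kappa_0-\lambda\le2\kappa_0+\sigma_1(G)-\lambda\le\frac{2\kappa_0}{\Delta}(\sigma-\lambda).
\end{equation}
Hence $(\sigma-H)^{-2}\le(2\kappa_0/\Delta)^2R_{\kappa_0}^2$, and $q_t^2\ge\frac14N^{-\eta}\kappa_0^{-3/2}\Delta^2\ge N^{1-3\eta}\Delta^2$.

\emph{The edge does not recede.} Let $m\ge1$ be such that $\kappa=N^\eta(m/N)^{2/3}\le1$. Let $\Pi$ project onto the top $m$ eigenvectors of $H$. By Eq.~\eqref{eq:rigid}, $\Pi\le4\kappa^2R_\kappa^2$. The min-max principle and Eqs.~\eqref{eq:cs} and \eqref{eq:trace} give
\begin{equation}\label{eq:recede}
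\sigma_m(W_t)\ge\sigma_m(G)-\Tr(\Pi\,\cC_T)\ge\sigma_m(G)-4N^\eta\kappa^{3/2}.
\end{equation}
The case $m=1$ proves Eq.~\eqref{eq:stick}.

\emph{Upper bound on $q_t^2$.} Take $m=\lceil\max(\log N,N^{1-4\eta}y_t^3)\rceil$. Then $N^\eta((m+1)/N)^{2/3}\le\min(1,N^{2\eta}y_t^2)$. Eqs.~\eqref{eq:rigid} and \eqref{eq:recede}, used at the index $m+1$, give
\begin{equation}
\sigma_1(W_t)-\sigma_{m+1}(W_t)\le CN^{3\eta}y_t^2 .
\end{equation}
Since $N/m\le N^{4\eta}y_t^{-3}$, Eq.~\eqref{eq:overlap} with $i=1$ yields
\begin{equation}\label{eq:each}
(a_k\cdot u^{(t)})^2\le N^{12\eta}y_t,\qquad(f_k\cdot v^{(t)})^2\le N^{12\eta}y_t
\end{equation}
for all $k$, including those later than $t$. The same argument applies to any other given smooth direction. Summing with the weights $c_k$ proves the upper bound in Eq.~\eqref{eq:twosided}.

\emph{Time dependence.} By symmetry assume $y_t>y_{t'}$. Since $\sigma_1(W_{t'})\ge u^{(t)T}W_{t'}v^{(t)}$, Eq.~\eqref{eq:each} gives
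\begin{equation}
y_t^2-y_{t'}^2\le\sigma_1(W_t)-\sigma_1(W_{t'})\le u^{(t)T}(W_t-W_{t'})v^{(t)}\le N^{12\eta}\,y_t\,|\tau_t-\tau_{t'}| .
\end{equation}
Dividing by $y_t+y_{t'}$ proves Eq.~\eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
Apply Theorem~\ref{thm:exponents} with an exponent much smaller than $c$ and $\eta$. In (a), the lower bound in Eq.~\eqref{eq:twosided} forces $\Delta_t\le N^{-2/3-c/4}$, while Eq.~\eqref{eq:stick} bounds $\Delta_t$ from below. In (b), either hypothesis implies $\Delta_t\ge N^{-2/3}$, the first one through the upper bound. The minimum in Eq.~\eqref{eq:twosided} is then $\Delta_t^{1/2}$, and $y_t\le(2\Delta_t)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:self}]
Put $\bar\Delta=\E\min(\Delta_t^+,1)$. Condition on $v'$ and use it as a deterministic direction in Theorem~\ref{thm:exponents}. With Jensen's inequality this gives, for every $\eta>0$,
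\begin{equation}
q_{\rm self}^2\le N^\eta\big(\bar\Delta^{1/2}+N^{-1/3}\big)+N^{-c_\eta},
\end{equation}
which proves one implication.

For the other, note that in the first layer the matrix $\Gamma=\sum_{k<t}c_kf_kf_k^T$ is deterministic, with trace at most $N^{o(1)}$. By the Cauchy-Schwarz inequality, w.o.p.
\begin{equation}
\Delta_t\le u^{(t)T}(W_t-G)v\le N^{o(1)}(v^T\Gamma v)^{1/2}.
\end{equation}
Since $\|\E vv^T\|_F=q_{\rm self}$, we obtain
\begin{equation}
\bar\Delta^2\le N^{o(1)}\Tr\big(\Gamma\,\E vv^T\big)+N^{-1}\le N^{o(1)}q_{\rm self}+N^{-1}.\qedhere
\end{equation}
\end{proof}

\end{document}
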